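# Resilient State Estimation for Linear Systems: The Price of Time Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to the value of an exponent, the largest fraction of outliers that a discrete-time LTI system can tolerate. The system has at least $n$ states and has $m$ sensors. It is observed during $T$ steps, with $mT$ at least a large constant multiple of $n$, and outliers may hit any sensor at any time. The estimator is arbitrary, but in the absence of process noise it must keep the mean absolute error on the outputs below $K$ times the level of the dense measurement noise, for a given $K\ge4$. With
$$u=1+\frac{\log n}{m+\log(mT/n)},$$
the best fraction over all systems lies between $c/(u\log 2u)$ and $4Ku^{-c}$, where $c>0$ is an absolute constant. Thus a fixed fraction can be tolerated with $O(n)$ measurements exactly when $m=\Omega(\log n)$, and with boundedly many sensors exactly when $T\ge n^{1+\Omega(1)}$. Time-varying systems face no such restriction. The lower bound is attained by $\ell_1$ regression. We also treat a prescribed plant observed over a sufficiently long horizon $T\le n$. Its eigenvalues must lie within $O(1/T)$ of the unit circle. The least number of sensors is then of order $k+\log n$, where $k$ is the largest number of eigenvalues in a frequency band of width $2\pi/T$.

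## I. Introduction

We study the estimation of the state of a linear system whose measurements carry a small dense noise together with outliers of arbitrary size. The outliers may occur at any sensor and any instant, as happens when an adversary controls part of the data link. We ask what proportion of the data may be corrupted when both the system and the estimator are chosen as well as possible.

Several forms of this problem have been investigated. When the attacked sensors are fixed, resilience is governed by observability or detectability after removal of sensors [3], [4]. For moving attacks, Chang, Hu and Tomlin [5] give algebraic conditions for decoding without dense noise. Chen, Koehler, Moitra and Yau [6] handle a constant fraction of corruptions at *random* instants. Kircher, Bako, Blanco and Benallouch [1], [2] allow arbitrary positions and dense noise. They bound the error of optimization-based estimators in terms of a resilience index, which they read as a degree of observability. These works do not say how resilient a system of a given size can be.

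The natural benchmark comes from compressive sampling. An unstructured matrix with $O(n)$ rows allows a fixed fraction of outliers to be corrected stably [7], [8]. An observability matrix cannot be chosen so freely, as [5] points out. The restricted isometry results of [9] concern sparse initial states, which is a different question.

The contribution of this paper is to determine when LTI systems can meet that benchmark.

- Theorem 1 bounds the order of any resilient system. It makes no structural assumption on the system matrices or on the estimator.
- Theorem 2 gives the order of magnitude of the number of sensors needed by a prescribed plant, for horizons that are large enough and at most $n$.
- Theorem 3 shows that the optimal fraction of outliers is $u^{-\Theta(1)}$, up to constant factors, whenever $mT/n$ exceeds an absolute constant.

The closest earlier results belong to harmonic analysis. For one sensor and $A^T=I$, the outputs form a span of characters, and the question is essentially one about $\Lambda(p)$ sets. Such sets contain no large parallelepipeds [10], [11]; the appendix of [15] gives a related argument for Walsh functions, credited to Bourgain and Rodríguez-Piazza. Large good sets of characters were obtained by Bourgain [12] and Talagrand [13], [14], and our lower bound for one sensor is essentially theirs. We reuse these ideas, as well as the uniform convexity method of [13], [15]. To our knowledge, the extension to arbitrary system matrices, the dependence on the number of sensors, and the sensor count for a prescribed plant are new.

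**Outline.** Section II states the problem. Section III proves the impossibility result. Section IV constructs resilient systems and derives the two characterizations. Section V gives examples and Section VI concludes. One probabilistic lemma is proved in the appendix.

**Notations.** We write $\mathcal T=\{0,\dots,T-1\}$ and $\mathbb Z_q=\mathbb Z/q\mathbb Z$. Logarithms are natural. For vectors, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual norms. For an $m\times T$ matrix $G$,
$$\|G\|_{L^p}=\Big(\frac1{mT}\sum_{i,t}|G_{it}|^p\Big)^{1/p},$$
and $G_S$ is obtained by zeroing the entries outside an index set $S$. The letters $c$ (small) and $\kappa$ (large) denote positive absolute constants that may change from line to line. Eigenvalues are counted with algebraic multiplicity. We often use the fact that a ball of radius $R$ in a normed space of real dimension $d$ is covered by $(1+2R/\eta)^d$ balls of radius $\eta$.

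## II. The Estimation Problem

Consider the system
$$\Sigma:\quad x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+f_t, \tag{1}$$
with $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times n}$. The matrices $X$, $Y$ and $f$ have columns $x_t$, $y_t$ and $f_t$, $t\in\mathcal T$. The free response from a state $x$ is
$$\mathcal Ox=\begin{pmatrix}Cx&CAx&\cdots&CA^{T-1}x\end{pmatrix}.$$
For $\varepsilon\ge0$ and $0<\delta<1$, we call $f$ *$(\varepsilon,\delta)$-admissible* if at most $\delta mT$ of its entries exceed $\varepsilon$ in absolute value.

**Definition 1 (Resilient system).** Let $K\ge1$. The system is $(\delta,K)$-resilient if $\mathcal O$ is injective and some map $\Phi:\mathbb R^{m\times T}\to\mathbb R^n$ satisfies
$$\big\|\mathcal O\big(\Phi(\mathcal Ox+f)-x\big)\big\|_{L^1}\le K\varepsilon$$
for all $x\in\mathbb R^n$, all $\varepsilon\ge0$ and all $(\varepsilon,\delta)$-admissible $f$.

Measuring the error on the outputs makes the definition independent of state coordinates. Leaving out the process noise only strengthens the negative results. The positive results include it through Lemma 4.

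We also consider the estimator of [1], which for a weight $\lambda>0$ is
$$\Psi(Y)=\operatorname*{arg\,min}_{Z\in\mathbb R^{n\times T}}\ \lambda\sum_{t=0}^{T-2}\|z_{t+1}-Az_t\|_2^2+\sum_{t\in\mathcal T}\|y_t-Cz_t\|_1. \tag{2}$$

**Definition 2 (Tolerated fraction).** The estimator $\Psi$ tolerates the fraction $\delta$ if the union of the sets $\Psi(f)$ over all $(0,\delta)$-admissible $f$ is bounded.

This only asks for a bounded error when the true trajectory and the dense noises vanish.

**Problem.** Let $\delta^\star(n,m,T;K)$ be the supremum of the $\delta$ for which some system with $m$ sensors and order at least $n$ is $(\delta,K)$-resilient over the horizon $T$. We want to find the size of $\delta^\star$. For a prescribed $A$, we also want the number of sensors needed for resilience.

## III. Limits of Resilient Estimation

### A. Preliminaries

**Definition 3 (Spread system).** Let $L\ge4$. The system is $L$-spread if $\mathcal O$ is injective and
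$$\sum_{t\in\mathcal T}\|CA^tx\|_1\le L\sum_{t\in\mathcal T\setminus\mathcal S}\|CA^tx\|_1 \tag{3}$$
for all $x\in\mathbb C^n$ and all $\mathcal S\subset\mathcal T$ with $|\mathcal S|\le T/L$.

**Lemma 1.** *A $(\delta,K)$-resilient system is $(4K/\delta)$-spread. If $\Psi$ tolerates the fraction $\delta$ for some $\lambda>0$, the system is $(4/\delta)$-spread.*

*Proof.* Splitting $x$ into real and imaginary parts shows that it suffices to prove (3) for real $x$, with the factor $L/2$ in place of $L$. Put $G=\mathcal Ox$.

For the first claim, taking $x=0$, $f=0$ and $\varepsilon=0$ in Definition 1 gives $\Phi(0)=0$. Let $\varepsilon$ be the $(\lfloor\delta mT\rfloor+1)$-th largest of the $|G_{it}|$. Then $f=-G$ is $(\varepsilon,\delta)$-admissible, so $\|G\|_{L^1}\le K\varepsilon$. More than $\delta mT$ entries of $G$ have modulus at least $\varepsilon$, and at least $\delta mT/2$ of them lie outside the columns in $\mathcal S$. The sum over those remaining columns is therefore at least $\delta mT\|G\|_{L^1}/(2K)$, as required.

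For the second claim, $\mathcal O$ is injective because $\Psi(0)$ is bounded. The cost in (2) is then coercive and has minimizers. Let $|\mathcal S|\le\delta T$, and let $a$ and $b$ be the sums of $\|CA^tx\|_1$ over $\mathcal S$ and over its complement. Let $f$ equal $sG$ on the columns in $\mathcal S$ and zero elsewhere. The free trajectory from $sx$ has cost $sb$, whereas trajectories in a bounded set have cost at least $sa-O(1)$ as $s\to\infty$. Hence $a\le b$, that is, $a+b\le2b$. ∎

The next lemma extracts spectral information from (3). It is what allows us to treat damped, non-normal and defective matrices. For $T\ge L$, put $q=\lfloor T/L\rfloor$ and $\omega=e^{2\pi\mathrm i/q}$, so that $T\le2Lq$. Every nonzero complex number has a unique representation
$$\mu=\omega^je^{\zeta/q},\qquad j\in\mathbb Z_q,\quad -\pi\le\operatorname{Im}\zeta<\pi .$$
We call $j$ its *bin* and $\zeta$ its *offset*.

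**Lemma 2 (Spectrum of a spread system).** *Let $\Sigma$ be $L$-spread, with $T\ge L$. Every eigenvalue $\mu$ of $A$ satisfies $1/L\le|\mu|^q\le L$, and every bin contains at most $\kappa mL^4$ eigenvalues.*

*Proof.* Give $\mathbb C^n$ the norm $N(x)=\frac1T\sum_{t\in\mathcal T}\|CA^tx\|_1$, and let $0\le s\le q$. Apply (3) to $x$ with $\mathcal S$ the first $s$ instants, and to $A^sx$ with $\mathcal S$ the last $s$ instants. This gives
$$N(x)/L\le N(A^sx)\le LN(x), \tag{4}$$
which proves the first assertion. In particular $|\operatorname{Re}\zeta|\le\log L$ for every offset.

If $T<4096L^3$, the second assertion follows from $n\le mT$. Otherwise put $p=\lfloor q/(8L)\rfloor$ and $\ell=\lfloor p/(64L)\rfloor$, so that $\ell\ge T/(4096L^3)\ge1$. Fix a bin $j$. Let $E$ be the sum of its generalized eigenspaces, $D$ the dimension of $E$, and $\mathcal B$ the unit ball of $(E,N)$. Define
$$B=\omega^{-j}A,\qquad P=\frac1p\sum_{s=0}^{p-1}B^s .$$
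We compare two estimates of the volume of $P\mathcal B$, as in the eigenvalue–entropy inequalities of [16].

The eigenvalues of $P$ on $E$ are averages of numbers $e^{\zeta s/q}$ with $|\zeta s/q|\le(\log L+\pi)/(8L)\le1/4$. They have modulus at least $1/2$. Since $E$ has real dimension $2D$,
$$\operatorname{vol}(P\mathcal B)\ge4^{-D}\operatorname{vol}(\mathcal B).$$

For $x\in\mathcal B$, (4) and the identity $(B-I)P=(B^p-I)/p$ give
$$N(Px)\le L,\qquad N((B-I)Px)\le2L/p .$$
The map $z\mapsto(CB^tz)_{t\in\mathcal T}$ is an isometry from $(\mathbb C^n,N)$ into the sequences $\gamma$ normed by $\frac1T\sum_t\|\gamma_t\|_1$. Let $\gamma$ be the image of $Px$. Cut $\mathcal T$ into $R=\lceil T/\ell\rceil\le\kappa L^3$ intervals of length at most $\ell$, and replace $\gamma$ by its average on each interval. The new sequence has norm at most $L$, and its distance from $\gamma$ is at most
$$\frac\ell T\sum_{t=0}^{T-2}\|\gamma_{t+1}-\gamma_t\|_1\le\frac{2L\ell}p\le\frac1{32}.$$

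Piecewise constant sequences form a space of real dimension $2mR$. Those of norm at most $L$ are covered by $(1+64L)^{2mR}$ balls of radius $1/32$. Hence $P\mathcal B$ is covered by that many subsets of diameter at most $1/8$, each contained in a translate of $\mathcal B/8$. It follows that
$$4^{-D}\le(1+64L)^{2mR}\,64^{-D},$$
and so $D\le\kappa mL^4$. ∎

The last tool combines Szemerédi's cube lemma [17] with a product construction of the kind used in [10], [11].

**Lemma 3 (Concentrated products).** *There are absolute constants $\kappa$ and $\theta\in(0,1)$ with the following property. Let $r\ge1$ and let $\Lambda\subset\mathbb Z_q$ satisfy $|\Lambda|\ge\kappa q^{1-2^{-r}}$. Then there are $j_0,h_1,\dots,h_r\in\mathbb Z_q$ such that*
$$j(I):=j_0+\sum_{a\in I}h_a\in\Lambda\quad\text{for all }I\subset\{1,\dots,r\},$$
*and such that $\Pi(t)=\prod_{a=1}^r(1+\omega^{h_at})$ satisfies*
$$\frac1q\sum_{t\in\mathbb Z_q}|\Pi(t)|\ge1.15^r,\qquad\big|\{t\in\mathbb Z_q:|\Pi(t)|>1.1^r\}\big|\le\theta^rq .$$

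*Proof.* The function $\log|1+e^{\mathrm i\phi}|$ has mean zero on the circle. So for some small $s>0$, the mean of $|1+e^{\mathrm i\phi}|^s$ is below $1.05^s$. By the Weierstrass theorem, this function has a trigonometric polynomial majorant with mean at most $1.05^s$. Let $d_0\ge2$ bound its degree.

Call $h_1,\dots,h_r$ independent if $\sum_a\nu_ah_a\ne0$ in $\mathbb Z_q$ for every nonzero integer vector $\nu$ with $|\nu_a|\le d_0$. In that case, the mean over $t$ of a product of trigonometric polynomials of degree at most $d_0$, one in each angle $2\pi h_at/q$, equals the product of their means. So the means of $|\Pi|^2$ and $|\Pi|^4$ are $2^r$ and $6^r$, and the mean of $|\Pi|^s$ is at most $1.05^{sr}$. By Hölder's inequality, the mean of $|\Pi|$ is at least $2^{3r/2}6^{-r/2}\ge1.15^r$. Markov's inequality gives the second estimate with $\theta=(1.05/1.1)^s$.

It remains to choose the $h_a$ one at a time. At each step, at most $F=d_0^2(2d_0+1)^r$ values would violate independence. For any $B\subset\mathbb Z_q$ we have $\sum_h|B\cap(B-h)|=|B|^2$. If $|B|\ge2F$, some permitted $h$ therefore satisfies $|B\cap(B-h)|\ge|B|^2/(2q)$. Start from $\Lambda_0=\Lambda$ and use this choice to define $\Lambda_a=\Lambda_{a-1}\cap(\Lambda_{a-1}-h_a)$. By induction, for $a\le r$,
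$$|\Lambda_a|\ge2q\Big(\frac{|\Lambda|}{2q}\Big)^{2^a}\ge2(\kappa/2)^{2^r}\ge2F,$$
provided $\kappa$ is a large enough absolute constant. Any $j_0\in\Lambda_r$ will do. ∎

### B. Upper bound on the order of a resilient system

**Theorem 1.** *There is an absolute constant $\kappa$ such that every $L$-spread system satisfies*
$$n\le L^{\kappa m}\,T^{\,1-L^{-\kappa}}. \tag{5}$$
*In particular, (5) holds with $L=4K/\delta$ for a $(\delta,K)$-resilient system, and with $L=4/\delta$ if $\Psi$ tolerates the fraction $\delta$.*

*Proof.* If $T<L$, use $n\le mT$. Otherwise let $r$ be the least positive integer such that
$$2\theta^r\le1/L,\qquad 1.15^r/L-1>4L^2\,1.1^r. \tag{6}$$
Then $2^r\le L^\kappa$. Put $\eta=2^{-r-1}$.

In each occupied bin $j$, choose an eigenvalue, with offset $\zeta_j$ and eigenvector $\xi_j$. Since $\mathcal O$ is injective, we can normalize $b_j=C\xi_j$ so that $\|b_j\|_1=1$. Partition the possible pairs $(\zeta_j,b_j)$ into cells of diameter at most $\eta/(4L)$ in the offset and at most $\eta$ in the vector. At most $L^{\kappa m}$ cells are needed. We claim that each cell receives fewer than $\kappa q^{1-2^{-r}}$ bins.

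Suppose not, and apply Lemma 3 to the bins of one cell. Put
$$x=\sum_I\xi_{j(I)},\qquad\zeta=\zeta_{j_0},\qquad b=b_{j_0}.$$
Because $t/q\le2L$ on $\mathcal T$, every bin $j$ of the cell satisfies $\|e^{(\zeta_j-\zeta)t/q}b_j-b\|_1\le2\eta$. Summing the $2^r$ modes gives
$$\Big|\,\|CA^tx\|_1-\alpha_t|\Pi(t)|\,\Big|\le\alpha_t,\qquad\alpha_t=e^{t\operatorname{Re}\zeta/q}.$$

Let $\alpha$ be the maximum of $\alpha_t$ on $\mathcal T$. It is attained at an endpoint, and $\alpha_t\ge\alpha/L$ on the $q$ instants nearest to that endpoint. These form a full period of $\Pi$, so
$$\sum_{t\in\mathcal T}\|CA^tx\|_1\ge\alpha q\,(1.15^r/L-1).$$
The set $\mathcal S=\{t\in\mathcal T:|\Pi(t)|>1.1^r\}$ has at most $2T\theta^r\le T/L$ elements, and
$$\sum_{t\in\mathcal T\setminus\mathcal S}\|CA^tx\|_1\le2\alpha T\,1.1^r\le4\alpha Lq\,1.1^r .$$
By (6), these two estimates contradict (3). This proves the claim.

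There are thus at most $L^{\kappa m}q^{1-2^{-r}}$ occupied bins. Each holds at most $\kappa mL^4$ eigenvalues by Lemma 2, which gives (5). The last sentence of the theorem follows from Lemma 1. ∎

The proof explains why $m$ appears in the exponent. With $m$ sensors, only $e^{O(m)}$ output directions can be told apart at a fixed accuracy. If too many frequencies share one direction, some of them can be made to interfere constructively on a small set of instants, and that is the set an adversary attacks.

## IV. Construction of Resilient Systems

### A. Preliminaries

We first reduce the task to a comparison of two norms. Let $W=(\sum_{t=0}^{T-2}\|w_t\|_2^2)^{1/2}$. Let $\Gamma$ be the largest value of $\|CX\|_{L^1}$ over the trajectories of (1) with $x_0=0$ and $W\le1$.

**Lemma 4.** *Assume that $\mathcal O$ is injective and that $\|\mathcal Ox\|_{L^2}\le\Delta\|\mathcal Ox\|_{L^1}$ for all $x\in\mathbb R^n$. Let $0<\delta\le1/(16\Delta^2)$. Then $\Sigma$ is $(\delta,4)$-resilient, with $\Phi(Y)$ any minimizer of $\|Y-\mathcal Oz\|_{L^1}$. For every $\lambda>0$, $\Psi$ tolerates the fraction $\delta$. Moreover, for any process noise and any $(\varepsilon,\delta)$-admissible $f$, every $\hat X\in\Psi(Y)$ satisfies*
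$$\|C(\hat X-X)\|_{L^1}\le4\varepsilon+\frac{4\lambda W^2}{mT}+\frac{25mT\,\Gamma^2}{4\lambda}. \tag{7}$$

*Proof.* Write $\|\cdot\|$ for $\|\cdot\|_{L^1}$ and let $S=\{(i,t):|f_{it}|>\varepsilon\}$. By the Cauchy–Schwarz inequality,
$$\|(\mathcal Oz)_S\|\le\sqrt\delta\,\|\mathcal Oz\|_{L^2}\le\|\mathcal Oz\|/4\quad\text{for all }z. \tag{8}$$
For $Y=\mathcal Ox+f$ and $G=\mathcal O(\Phi(Y)-x)$, optimality gives $\|f-G\|\le\|f\|$. The triangle inequality then yields $\|G\|-2\|G_S\|\le2\varepsilon$, and (8) gives $\|G\|\le4\varepsilon$.

For $\Psi$, let $e_t=\hat x_t-x_t$, $G=C(\hat X-X)$ and $D^2=\sum_t\|e_{t+1}-Ae_t\|_2^2$. As in [1], compare the costs of $\hat X$ and $X$ and use $\|a+b\|_2^2\ge\frac12\|a\|_2^2-\|b\|_2^2$. This gives
$$\tfrac\lambda2D^2+mT\big(\|G\|-2\|G_S\|\big)\le2\lambda W^2+2mT\varepsilon .$$
Since $\|G-\mathcal Oe_0\|\le\Gamma D$, (8) implies $\|G_S\|\le\frac14\|G\|+\frac54\Gamma D$. Therefore
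$$\|G\|+\frac{\lambda D^2}{mT}-5\Gamma D\le4\varepsilon+\frac{4\lambda W^2}{mT}.$$
Minimizing the left side over $D$ gives (7). The same inequality bounds $D$, hence $\mathcal Oe_0$, hence all the $e_t$, independently of the outliers. ∎

When $\Gamma W>0$, the best choice of $\lambda$ turns (7) into $4\varepsilon+10\Gamma W$. Here $\Gamma W$ is the largest output drift that a process noise of that energy can cause.

**Lemma 5.** *Let $\sigma>0$, $0<\delta\le1$ and $h_0,\dots,h_{q-1}\ge0$. Suppose that $\frac1q\sum_th_t^2\ge\frac34\sigma^2$, and that $\frac1q\sum_{t\in\mathcal S}h_t^2\le\frac14\sigma^2$ whenever $|\mathcal S|\le\delta q$. Then $\frac1q\sum_th_t\ge\sigma\sqrt\delta/2$.*

*Proof.* If $\delta q<1$, use $\sum h_t\ge(\sum h_t^2)^{1/2}$. Otherwise remove the $\lfloor\delta q\rfloor\ge\delta q/2$ largest terms. The remaining terms are at most $\sigma/\sqrt{2\delta}$, and their squares sum to at least $q\sigma^2/2$. Their sum is thus at least $q\sigma\sqrt{\delta/2}$. ∎

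The next lemma is the probabilistic core of the construction and is proved in the appendix. From now on $q$ is any positive integer, $\omega=e^{2\pi\mathrm i/q}$, and
$$\varphi(u)=\frac1{u\log2u}\qquad(u\ge1).$$

**Lemma 6 (Random output directions).** *Let $J\subset\mathbb Z_q$ be nonempty. Let $G_j:\mathbb C^{k_j}\to\mathbb C^d$, $j\in J$, be independent random linear maps of norm at most one. Suppose that for some $\tau>0$,*
$$\mathbb E\exp\big(\tau\|G_j^*b\|_2^2\big)\le e^{\tau/100}\quad\text{for all }j\text{ and all unit vectors }b. \tag{9}$$
*Put $\delta=c\,\varphi\big(1+(d+\log|J|)/\tau\big)$. With probability at least $3/4$,*
$$\frac1q\sum_{t\in\mathcal S}\Big\|\sum_{j\in J}\omega^{jt}G_jz_j\Big\|_2^2\le\frac1{16}\sum_{j\in J}\|z_j\|_2^2$$
*for all vectors $z_j$ and all $\mathcal S\subset\mathbb Z_q$ with $|\mathcal S|\le\delta q$.*

Two distributions satisfy (9).

1. *Random isometries.* Let $G_j$ be a uniformly random isometry, with $d\ge200k_j$. Then $\|G_j^*b\|_2^2$ has the law $\mathrm{Beta}(k_j,d-k_j)$, whose $p$-th moment is at most $k_j(k_j+1)\cdots(k_j+p-1)/d^p$. The expectation in (9) is at most $(1-\tau/d)^{-k_j}$, so (9) holds with $\tau=d/2$.
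2. *Random selection.* Let $d=k_j=1$, and let $G_j$ equal $1$ with probability $\beta<1/100$ and $0$ otherwise. The expectation is at most $\exp(\beta\tau e^\tau)$, so (9) holds with $\tau=\log(1/(100\beta))$.

We also use Kashin's theorem [8]: if $m\ge2d$, there is a linear map $\mathcal K:\mathbb R^d\to\mathbb R^m$ such that
$$c\|y\|_2\le m^{-1}\|\mathcal Ky\|_1\le m^{-1/2}\|\mathcal Ky\|_2=\|y\|_2\quad\text{for all }y. \tag{10}$$

### B. Number of sensors for a prescribed plant

Two spectral quantities describe a plant $A$ at the horizon $T$. The first is
$$M=T\max_\mu\big|\log|\mu|\big|,$$
where $\mu$ ranges over the eigenvalues, and $M=\infty$ if $A$ is singular. The second, $k$, is the largest number of nonzero eigenvalues whose arguments lie in a closed arc of length $2\pi/T$.

**Theorem 2.** *Let $A$ be any real $n\times n$ matrix.*

*(a) Suppose that some $C$ with $m$ rows makes $\Sigma$ $(\delta,K)$-resilient, and that $T\ge L:=4K/\delta$. Then $M\le2L\log L$ and $m\ge k/(\kappa L^4)$. If also $T\le n$, then $m\ge L^{-\kappa}\log n$.*

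*(b) For every $M_0\ge0$ there is a constant $\kappa_1$, depending only on $M_0$, with the following property. If $M\le M_0$ and $m\ge\kappa_1k$, there is a real $C$ with $m$ rows for which the conclusions of Lemma 4 hold with*
$$\delta=\kappa_1^{-1}\varphi\big(1+\tfrac{\log n}m\big).$$

*Proof.* (a) The first two bounds follow from Lemmas 1 and 2, since an arc of length $2\pi/T$ meets at most two bins. If $T\le n$, (5) gives $L^{-\kappa}\log n\le\kappa m\log L$, which is the third bound after a change of constant.

(b) Put $\nu=\lceil20M_0\rceil+1$, $q=\lceil T/\nu\rceil$ and $d=\lfloor m/256\rfloor$. For $\kappa_1$ large, $d\ge200\nu k$. We first design complex sensors for the diagonal matrix $A_0$ that has the same eigenvalues as $A$.

*Grouping the modes.* Round the argument of each eigenvalue to the nearest multiple of $2\pi/(64q)$, and write
$$\mu=\omega^je^{2\pi\mathrm ia/(64q)}e^{\eta},\qquad j\in\mathbb Z_q,\quad a\in\{0,\dots,63\}.$$
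Then $(q-1)|\eta|\le\pi/64+M_0/\nu\le1/10$. At most $\nu k$ eigenvalues share a pair $(j,a)$. Let $z_{j,a}$ be the corresponding block of coordinates of a state $z\in\mathbb C^n$, and $H_{j,a}$ the diagonal matrix of the corresponding $\eta$.

For each $a$ that occurs, apply Lemma 6 with random isometries. Since $|J|\le n$, this provides isometries $G_{j,a}$ into $\mathbb C^d$ that satisfy its conclusion with $\delta_0=c\,\varphi(1+(\log n)/m)$. Give each value of $a$ its own $d$ outputs:
$$C_0z=\Big(\sum_jG_{j,a}z_{j,a}\Big)_{a=0}^{63}\in\mathbb C^{64d}.$$

*One window.* Up to a factor of modulus one, block $a$ of $C_0A_0^tz$ equals
$$\sum_{p\ge0}\frac{t^p}{p!}\sum_j\omega^{jt}G_{j,a}H_{j,a}^pz_{j,a}.$$
Stack the 64 blocks and take the root mean square over $0\le t<q$. By Parseval's identity, the term $p=0$ has size exactly $\|z\|_2$. The other terms have total size at most $(e^{1/10}-1)\|z\|_2\le\|z\|_2/8$. By Lemma 6, the restriction of the term $p=0$ to at most $\delta_0q$ instants has size at most $\|z\|_2/4$.

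Thus $h_t=\|C_0A_0^tz\|_2$ has root mean square between $\frac78\|z\|_2$ and $\frac98\|z\|_2$ on the window, and its restrictions to at most $\delta_0q$ instants have size at most $\frac38\|z\|_2$. Lemma 5 applies with $\sigma=\|z\|_2$.

*The whole horizon.* The first window gives a lower bound. For an upper bound, cover $\mathcal T$ by at most $2T/q$ windows and use $\|A_0^tz\|_2\le e^{M_0}\|z\|_2$ for $t\in\mathcal T$. We obtain
$$\frac1T\sum_{t\in\mathcal T}h_t\ge\frac{\sqrt{\delta_0}}{2\nu}\|z\|_2,\qquad\Big(\frac1T\sum_{t\in\mathcal T}h_t^2\Big)^{1/2}\le2e^{M_0}\|z\|_2. \tag{11}$$

*Return to $A$.* By rescaling a Jordan basis, write $A=V^{-1}A_1V$ with $A_1$ as close to $A_0$ as we wish. By continuity and compactness of the unit sphere, we may assume that (11) holds for $A_1$, with both constants worsened by a factor of two. Identify $\mathbb C^{64d}$ with $\mathbb R^{128d}$. Since $128d\le m/2$, we can define the real matrix $C$ by $Cx=\mathcal K(C_0Vx)$. For real $x$ we then have $CA^tx=\mathcal K(C_0A_1^tVx)$, and (10) and (11) give
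$$\|\mathcal Ox\|_{L^1}\ge\frac{c\sqrt{\delta_0}}\nu\|Vx\|_2,\qquad\|\mathcal Ox\|_{L^2}\le4e^{M_0}\|Vx\|_2 .$$
Lemma 4 completes the proof. ∎

For large horizons $T\le n$, a plant can therefore be made resilient with fixed $\delta$ and $K$ only if $M$ is bounded. When $M$ is bounded, order $k+\log n$ sensors are necessary and sufficient. Up to constants, the answer depends only on the eigenvalues of $A$.

### C. Characterization of the optimal fraction

**Theorem 3 (Optimal fraction of outliers).** *There are absolute constants $\kappa_0,c>0$ with the following property. Let $mT\ge\kappa_0n$, $K\ge4$ and*
$$u=1+\frac{\log n}{m+\log(mT/n)}.$$
*Then*
$$\frac c{u\log2u}\ \le\ \delta^\star(n,m,T;K)\ \le\ \frac{4K}{u^{c}}. \tag{12}$$
*For every $\lambda>0$, the supremum over the same systems of the fraction tolerated by $\Psi$ lies between $c/(u\log2u)$ and $4u^{-c}$.*

*Proof.* Put $R=mT/n$.

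*Upper bounds.* If a system of order at least $n$ is $L$-spread, then (5) and $T\le Rn$ give
$$L^{-\kappa}\log n\le\kappa m\log L+\log R .$$
Hence $u$ is at most an absolute power of $L$. Lemma 1 now gives both upper bounds.

*Lower bounds when $m\ge\log R$.* Let $A$ be the cyclic shift on $\mathbb R^n$. It has $M=0$ and $k\le n/T+1=m/R+1$. For $\kappa_0$ large, both $m$ and $R$ exceed $2\kappa_1$, where $\kappa_1$ corresponds to $M_0=0$. So $m\ge\kappa_1k$. Theorem 2(b) applies, and $1+(\log n)/m\le2u$.

*Lower bounds when $m<\log R$.* Now $T/n=R/m\ge\sqrt R$. Use Lemma 6 with random selection, taking
$$q=T,\qquad J=\{1,\dots,\lfloor(T-1)/2\rfloor\},\qquad\beta=16n/|J| .$$
For $\kappa_0$ large, $\tau=\log(|J|/(1600n))\ge\frac14\log R\ge1$. Since $\log|J|=\tau+\log(1600n)$, we get $1+(1+\log|J|)/\tau\le\kappa u$. By Chebyshev's inequality, at least $8n$ indices are selected with probability at least $3/4$. So there is a set $\Lambda\subset J$ with $|\Lambda|\ge8n$ for which the conclusion of Lemma 6 holds with $\delta_0=c\,\varphi(u)$.

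Take the state space $\mathbb C^\Lambda\cong\mathbb R^{2|\Lambda|}$, with dynamics $z_j\mapsto\omega^jz_j$. Let all $m$ sensors read $\sqrt2\operatorname{Re}\sum_jz_j$. No two elements of $J$ sum to zero modulo $T$, so the mean square output over $\mathcal T$ is $\|z\|_2^2$. Any set of at most $\delta_0T$ instants contributes at most $\|z\|_2^2/8$ to it. Lemma 5 gives $\|\mathcal Oz\|_{L^2}\le2\delta_0^{-1/2}\|\mathcal Oz\|_{L^1}$, and Lemma 4 concludes. ∎

Both sides of (12) are bounded away from zero exactly when $u$ is bounded. This gives the following criterion.

**Corollary 1.** *Fix $K\ge4$ and consider a sequence of triples $(n,m,T)$ with $n\to\infty$ and $mT\ge\kappa_0n$. Then $\liminf\delta^\star>0$ if and only if*
$$\liminf\frac{m+\log(mT/n)}{\log n}>0 .$$
*When $mT=O(n)$, this means $m=\Omega(\log n)$. When $m$ is bounded, it means that $T\ge n^{1+\gamma}$ eventually, for some $\gamma>0$.*

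The same criterion applies to the fraction tolerated by $\Psi$. So replacing the convex estimator (2) by an arbitrary one does not change the sizes at which a fixed fraction of outliers can be handled.

## V. Examples

**Time-varying sensors.** Take $A=I$, $T=2n$ and one sensor that uses, at time $t$, the corresponding row of a matrix satisfying (10). The first part of the proof of Lemma 4 shows that a fixed fraction of outliers is corrected with gain $4$. By Theorem 1, no single-output LTI system does this with $T=O(n)$ as $n\to\infty$.

**Chain of integrators.** Let $A$ be one Jordan block with eigenvalue $1$. With one suitable sensor, the outputs are the polynomials of degree below $n$. Any $\lfloor(T-n)/2\rfloor$ outliers can then be corrected if there is no dense noise. But $k=n$, so by Theorem 2(a), resilience with fixed $\delta$ and $K$ needs $\Omega(n)$ sensors at every horizon $T\ge4K/\delta$.

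**Transport on a ring.** For the cyclic shift on $n$ nodes and large $T\le n$, Theorem 2 shows that order $n/T+\log n$ sensors are necessary and sufficient. Extending the horizon from $n/\log n$ to $n$ saves at most a constant factor in sensors, although a single sensor makes the plant observable at $T=n$.

## VI. Conclusion

We have shown that the resilience available to LTI systems is governed by the ratio of $m+\log(mT/n)$ to $\log n$, provided $mT/n$ exceeds an absolute constant. The impossibility result covers all system matrices and all estimators with bounded noise gain, and convex estimators attain the positive results.

The gap between the exponents $c$ and $1$ in (12) remains open. Our sensor matrices are obtained by random choice and are not explicit. We have not determined the number of sensors needed by a prescribed plant when $T$ is much larger than $n$, nor the fraction tolerated by versions of (2) with arbitrary time-dependent weights.

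## Appendix: Proof of Lemma 6

The proof adapts the selection method of Talagrand [13], [14], and the use of least-norm points in [15], to random linear maps.

For $v:\mathbb Z_q\to\mathbb C^d$, put
$$|v|_p=\Big(\frac1q\sum_t\|v(t)\|_2^p\Big)^{1/p},\qquad\hat v_j=\frac1q\sum_t\omega^{-jt}v(t).$$
By duality, it suffices to show that, with probability at least $3/4$,
$$\sum_{j\in J}\|G_j^*\hat v_j\|_2^2\le1/16 \tag{13}$$
for all $v$ with $|v|_2\le1$ that are supported on at most $\delta q$ points.

For $c$ small, $\delta\le1/e$. Put $p=1+1/\log(1/\delta)\in(1,2]$. By Hölder's inequality and Parseval's identity, such a $v$ satisfies
$$|v|_p^2\le\delta^{2/p-1}\le8\delta,\qquad\|\hat v_j\|_2\le\sqrt\delta,\qquad\sum_j\|\hat v_j\|_2^2\le1 .$$
We use the uniform convexity inequality [18]
$$\Big|\frac{g+g'}2\Big|_p^2+(p-1)\Big|\frac{g-g'}2\Big|_p^2\le\frac{|g|_p^2+|g'|_p^2}2. \tag{14}$$
It holds for vector-valued functions because Euclidean space embeds isometrically in $L^p$.

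**Step 1: describing $v$ by a word.** Fix a $\frac12$-net $\mathcal N$ of the unit sphere of $\mathbb C^d$, with $|\mathcal N|\le25^d$. Put $\eta_\ell=2^{-\ell}\sqrt\delta$. We maintain a closed convex set containing $v$, initially the whole space, and its unique element $g$ of least norm $|\cdot|_p$.

At stage $\ell=0,1,\dots$, as long as some $(j,b)\in J\times\mathcal N$ satisfies $\operatorname{Re}\langle\hat v_j-\hat g_j,b\rangle\ge\eta_\ell$, do the following. Write the symbol $(j,b)$, intersect the convex set with the half-space
$$\{v':\operatorname{Re}\langle\hat v'_j-\hat g_j,b\rangle\ge\eta_\ell\},$$
and update $g$. When no such pair remains, write a separator and call the current point $g^\ell$. By the choice of $\mathcal N$,
$$\|\hat v_j-\hat g_j^\ell\|_2\le2\eta_\ell\quad\text{for all }j\in J. \tag{15}$$

An update from $g$ to $g'$ has $|g'-g|_p\ge\|\hat g'_j-\hat g_j\|_2\ge\eta_\ell$. Their midpoint lies in the previous convex set, so its norm is at least $|g|_p$. Hence (14) gives
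$$|g'|_p^2-|g|_p^2\ge(p-1)\eta_\ell^2/2 .$$
Since $|g|_p^2\le|v|_p^2\le8\delta$ throughout, every stage ends. If stage $\ell$ has $n_\ell$ updates, then $\sum_\ell n_\ell\eta_\ell^2\le16\delta\log(1/\delta)$. Let $N_\ell$ be the length of the word written by the end of stage $\ell$. Summing a geometric series,
$$\sum_\ell N_\ell\eta_\ell^2=\frac43\sum_\ell(n_\ell+1)\eta_\ell^2\le24\,\delta\log(1/\delta). \tag{16}$$
That word alone determines $\ell$ and $g^0,\dots,g^\ell$, and the procedure does not involve the maps $G_j$.

**Step 2: sorting the frequencies.** Let $J_\ell$ be the set of $j\in J$ for which $\ell$ is the first stage with $\|\hat g_j^\ell\|_2\ge32\eta_\ell$. For $j\in J_\ell$, put $b_j=\hat g_j^\ell$. By (15), $J_0$ is empty, and each $j\in J$ with $\hat v_j\ne0$ lies in exactly one $J_\ell$. Using (15) at stages $\ell$ and $\ell-1$, we get for $j\in J_\ell$
$$\|\hat v_j-b_j\|_2\le\tfrac1{15}\|\hat v_j\|_2,\qquad\|b_j\|_2^2\le2\|\hat v_j\|_2^2,\qquad\|b_j\|_2\le70\eta_\ell. \tag{17}$$

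**Step 3: a union bound over words.** Fix a word of length $N$ that arises, for some $v$, at the end of a stage $\ell$. It determines $J_\ell$ and the $b_j$, $j\in J_\ell$. Put
$$Q=\sum_{j\in J_\ell}\|G_j^*b_j\|_2^2,\qquad s=\frac\tau{(70\eta_\ell)^2}.$$
By (17), $s\|b_j\|_2^2\le\tau$. Independence, (9) and Jensen's inequality then give $\mathbb Ee^{sQ}\le\exp\big(\frac s{100}\sum_{j\in J_\ell}\|b_j\|_2^2\big)$.

The alphabet has at most $a=1+25^d|J|$ symbols. By Markov's inequality,
$$Q\le\frac1{100}\sum_{j\in J_\ell}\|b_j\|_2^2+\frac{4900\log(5a)}\tau N\eta_\ell^2 \tag{18}$$
except with probability at most $(5a)^{-N}$. There are at most $a^N$ words of length $N$. So (18) holds for all words at once with probability at least $1-\sum_{N\ge1}5^{-N}=3/4$.

On this event, take any $v$ as in (13) and sum (18) over its stages. By (16) and (17),
$$\sum_{j\in J}\|G_j^*\hat v_j\|_2^2\le\frac2{225}+2\sum_\ell\sum_{j\in J_\ell}\|G_j^*b_j\|_2^2\le\frac2{225}+\frac4{100}+\kappa\,\frac{d+\log|J|}\tau\,\delta\log\frac1\delta .$$
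The first two terms sum to less than $0.05$. The last is at most $0.01$ if the constant $c$ in the definition of $\delta$ is small enough. This proves (13). ∎
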